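# The Asymptotic Value of Anatomical Side Information for Minimax Uptake Estimation in Planar Emission Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much a magnetic resonance image (MRI) of an organ boundary can improve the estimation of tracer uptake by planar emission computed tomography (ECT). The organ has an unknown $C^3$ boundary. The tracer density jumps across the boundary and has bounded quadratic (Gibbs) roughness elsewhere. The Poisson projections have count level $n$ and a Gaussian blur whose width $\sigma_E$ is at most a negative power of $n$. A noisy MRI is assumed to be registered, with blur in a stated polynomial range. Near any smooth phantom without straight edges, we find the minimax error tolerance at a vanishing error probability, with its exact asymptotic constant, as a function of the Fisher information of the MRI.

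In this model side information never improves the rate of convergence. If $\sigma_E=n^{-\alpha}$ with $\alpha\ge1/3$, it does not improve the constant either. If $\alpha<1/3$, the exact boundary divides the local minimax mean square error by $1+\frac{9\pi^2}{16}\langle c^{-2}\rangle$, where $c$ is the contrast and the brackets denote an average over the boundary. In the latter regime, near a two-level phantom, the MRI is of no use below an explicit information threshold, and the area of the organ is as useful as its whole boundary.

**Keywords:** Multimodality imaging, partial volume effect, Fisher information, Radon transform, Poisson data, local asymptotic minimax, optimal recovery.

## I. Introduction

How much can a sharp picture of the outline of an organ improve a blurred measurement of what the organ contains? One expects the gain to be large when the second instrument has poor resolution, and to disappear when the outline is too noisy. This paper computes the gain, asymptotically, for the instruments described below.

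ECT records photons emitted by a radioactive tracer. A basic quantity of interest is the *uptake*, the integral of the tracer density over an organ. Detector blur carries counts across the organ boundary and so biases estimates of uptake. MRI does not measure the tracer, but it locates the boundary. Anatomical knowledge has been used through recovery coefficients [2], corrections applied after reconstruction [3], region filters applied to the projections [4], [5], and roughness penalties that are relaxed at the boundary [6], [7]. Unknown object size and noisy boundaries have been studied in parametric models [8], [9].

Our starting point is the work of Hero, Piramuthu, Fessler and Titus [1]. They computed the Fisher information of an MRI image for a spline boundary. They then proposed to minimize the worst case probability that the ECT error exceeds a tolerance, and approximated the solution by a penalized likelihood method with smoothed Gibbs weights. The gain in uptake accuracy was measured by simulation. The value of the minimax problem, and thus the largest gain available to any method, was not determined.

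The statistical theory of tomography gives minimax rates for smooth images [10] and for images with edges [11], and also treats linear functionals [12], [13]. The closest result is due to Ritov [14]. He showed that the mass of a *given* region can be estimated at the optimal rate $(\log n/n)^{1/2}$, and efficiently for regular shapes. The term $v_n$ below is the counterpart of his result, and we claim no novelty for it. Recent work on multimodal ECT addresses posterior sampling [15] and misalignment [16]. To our knowledge, no earlier work gives the sharp minimax error of uptake for an unknown or noisy boundary and a scanner of finite resolution.

Three features distinguish the present results. First, the upper and lower bounds agree in their constants, from no side information to a perfectly known boundary. Second, the organ need not be a spline, star shaped or connected. Third, the formula shows what the MRI supplies. Near a two-level phantom it supplies one number, the area, which does not depend on registration.

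Several tools are borrowed. The duality between linear estimators and least favorable pairs is that of optimal recovery [17]. The use of a vanishing error probability to obtain sharp constants follows [18]. A pilot boundary followed by a linear correction is a standard way to estimate an area [19], and the testing bound uses the tilting argument of [20]. The main new step is to construct a boundary displacement and a change of tracer that cancel in the passband of the scanner, together with a region filter that is optimal against them.

Section II states the model. Section III gives the minimax tolerance and its consequences. Section IV constructs the estimator and the least favorable objects, and Section V evaluates the formula for a cold spot. The proofs are in the Appendix.

## II. Uptake Estimation with Side Information

### A. Object Model

Let $D$ be the open unit disk. Fix $K>1$, $B>0$ and disjoint compact intervals $I_0,I_1\subset(0,\infty)$. An *organ* is a nonempty set $\Omega=\{\phi>0\}\subset\frac12D$, where $\|\phi\|_{C^3(\mathbb R^2)}\le K$ and $|\nabla\phi|\ge1/K$ wherever $|\phi|\le1/K$. Its boundary is denoted by $\Gamma$.

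An *object* is a pair $\theta=(\Omega,\lambda)$. The density $\lambda$ takes values in $I_1$ on $\Omega$, takes values in $I_0$ on $D\setminus\Omega$, and vanishes outside $D$. It belongs to $H^1(D\setminus\Gamma)$ and satisfies

$$\mathcal R(\theta)=\int_{D\setminus\Gamma}|\nabla\lambda|^2\le B^2. \tag{1}$$

This is the continuum form of the Gibbs penalty with ideal weights in [1]. The set of objects is $\Theta$, and the uptake is $U(\theta)=\int_\Omega\lambda$. We write $f$ and $g$ for the inner and outer traces of $\lambda$ on $\Gamma$, and put

$$\mu=(f+g)/2,\qquad \Delta=f-g .$$

A *phantom* is an object $\theta_0$ with $\lambda_0=f_01_{\Omega_0}+g_01_{D\setminus\Omega_0}$ that has three properties.

1. The functions $\phi_0,f_0,g_0$ are $C^\infty$.
2. The constraints hold strictly. That is, $\phi_0$ satisfies them with a constant smaller than $K$, $\bar\Omega_0\subset\frac12D$, the sets $f_0(\bar D)$ and $g_0(\bar D)$ are interior to $I_1$ and $I_0$, and $B_0^2:=B^2-\mathcal R(\theta_0)>0$.
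3. There are no straight edges: $\Gamma_0$ meets every line in a set of length zero.

The phantom is *two-level* if $f_0$ and $g_0$ are constants.

The neighborhood $\Theta_\epsilon$ consists of the objects for which $\Omega\triangle\Omega_0$ lies within distance $\epsilon$ of $\Gamma_0$, $|\lambda-f_0|\le\epsilon$ on $\Omega$, and $|\lambda-g_0|\le\epsilon$ on $D\setminus\Omega$.

### B. Measurement Model

A line $\ell$ has angle in $[0,\pi)$ and offset $p\in\mathbb R$, and $d\ell$ is Lebesgue measure in these variables. Let $R$ be the Radon transform and $G_\sigma$ the isotropic Gaussian density of width $\sigma$. The ECT data $Y_E$ form a Poisson process on the lines with intensity $n\,m_\theta$, where

$$m_\theta=R(G_{\sigma_E}*\lambda)+b . \tag{2}$$

The background $b>0$ is a known constant. We assume $0\le\sigma_E\le n^{-c_0}$ for some $c_0>0$.

The MRI is registered with the ECT data and independent of them. Its two intensity levels are known and normalized to 0 and 1:

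$$dY_M=(G_{\sigma_M}*1_\Omega)\,dx+\varsigma\,dW,\qquad J=\frac1{2\sqrt\pi\,\sigma_M\varsigma^2}. \tag{3}$$

Here $dW$ is white noise. The number $J$ is the Fisher information per unit length for a normal displacement of the boundary. It equals $2\sqrt\pi\sigma_sC_{\rm CN}$ in the notation of [1]. We also allow $J=0$, meaning that there is no MRI, and $J=\infty$, meaning that $\Omega$ is known. The quantities $\sigma_E,\sigma_M,J$ may vary with $n$.

### C. Minimax Criterion

Let $z=z_n\to\infty$ with $z\le\log n$. The *minimax tolerance* at error probability $e^{-z^2/2}$ is

$$\mathcal T_n(\epsilon)=\inf\Big\{T:\ \text{some }\hat U\text{ has }\sup_{\theta\in\Theta_\epsilon}P_\theta\big(|\hat U-U(\theta)|>T\big)\le e^{-z^2/2}\Big\}. \tag{4}$$

Randomized estimators are allowed. Whereas [1] averages over a Gibbs prior, (4) takes the worst case subject to (1). The radius $\epsilon$ stays fixed while $n\to\infty$, so the phantom does not reveal the boundary to the precision that matters.

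## III. The Value of Side Information

### A. The Minimax Tolerance

Define the *effective resolution* $h$ and the *noise amplification* $N$ by

$$N=\exp(\sigma_E^2/h^2)=nh^3/z^2 . \tag{5}$$

There is a unique solution, and $n^{-1/3}\le h\le\max\{\sigma_E,(ez^2/n)^{1/3}\}$ for large $n$. Let $\ell_s$ be the tangent line to $\Gamma_0$ at arclength $s$, let $m_0=R\lambda_0+b$, and put

$$v_n=\frac{\log n}{6\pi^2n}\int_{\Gamma_0}m_0(\ell_s)\,ds .$$

For $A\in L^2(\Gamma_0)$ put $M=\mu_0-A\Delta_0$ and

$$X^2=\int_{\Gamma_0}\Big(\frac4{3\pi}+3\pi A^2\Big)ds,\qquad V=v_n+\frac1J\int_{\Gamma_0}M^2ds .$$

If $J=0$ we require $M=0$. If $J\in\{0,\infty\}$ we set $V=v_n$. Define

$$T_n=\min_A\big\{B_0h^{3/2}X+z\sqrt V\big\}. \tag{6}$$

**Theorem 1:** *Let $\theta_0$ be a phantom. Whenever $0<J<\infty$, assume $h^{7/6}\le\sigma_M\le h^{1/4}$. Then, in the model of Section II,*

$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\Big|\frac{\mathcal T_n(\epsilon)}{T_n}-1\Big|=0 .$$

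The theorem follows from Propositions 1 and 2 of Section IV.

Formula (6) can be read as follows. A boundary error $\delta(s)$ changes the error of a symmetric region filter by $\int\mu_0\delta\,ds$. The identity $\mu_0=A\Delta_0+M$ divides the task of removing this error between the instruments. The share $A$ given to ECT is paid for in bias, and the share $M$ given to MRI is paid for in variance.

The functional in (6) is convex, continuous and coercive. For $0<J<\infty$ its minimizer satisfies

$$\frac{3\pi B_0h^{3/2}}{X}\,A=\frac{z}{J\sqrt V}\,\Delta_0M . \tag{7}$$

Hence, for a scalar $\gamma=\gamma_n$,

$$A=\frac{\mu_0\Delta_0}{\gamma+\Delta_0^2},\qquad M=\frac{\gamma\mu_0}{\gamma+\Delta_0^2}. \tag{8}$$

The cases $J=0$ and $J=\infty$ correspond to $\gamma=0$ and $\gamma=\infty$. From now on $A,M,X,V$ refer to the minimizer. We use (8) to define $A$ and $M$ on all of $\bar D$.

### B. Properties of the Minimax Tolerance

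Let $c=|f_0-g_0|/(f_0+g_0)$ be the contrast, let $\langle\cdot\rangle$ denote the arclength average over $\Gamma_0$, and put

$$T_n^\circ=B_0\Big(\frac{4|\Gamma_0|h^3}{3\pi}\Big)^{1/2},\qquad \mathcal G=1+\frac{9\pi^2}{16}\langle c^{-2}\rangle . \tag{9}$$

Local asymptotic statements below are meant in the double limit of Theorem 1.

**Corollary 1:** *Let $\theta_0$ be a phantom.*

1. *The minimax tolerance over the whole class $\Theta$ has order $h^{3/2}+z(\log n/n)^{1/2}$, both without side information and with the exact boundary.*
2. *If $\sigma_E\le n^{-1/3}$, the local minimax tolerance is asymptotic to $z\sqrt{v_n}$ in both cases.*
3. *If $\sigma_E=n^{-\alpha}$ with $0<\alpha<1/3$, then $h\sim\sigma_E/\sqrt{(1-3\alpha)\log n}$. The local minimax tolerance is asymptotic to $T_n^\circ$ with the exact boundary, and to $\sqrt{\mathcal G}\,T_n^\circ$ without side information. The same holds for the local minimax root mean square error.*

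Any side information whose law depends only on $\Omega$, and whose noise is independent of the ECT data, lies between these two cases. Since $c<1$, the gain $\mathcal G$ always exceeds $6.5$.

**Corollary 2:** *Under the assumptions of Theorem 1, let $\theta_0$ be two-level and let $\sigma_E=n^{-\alpha}$ with $0<\alpha<1/3$. Put $J_*=z^2\Delta_0^2/(3\pi B^2h^3)$. Then*

$$\frac{T_n}{T_n^\circ}=o(1)+\begin{cases}\sqrt{\mathcal G}, & J\le\dfrac{\mathcal G}{\mathcal G-1}J_*,\\[3mm] \sqrt{1-J_*/J}+\sqrt{(\mathcal G-1)J_*/J}, & \text{otherwise.}\end{cases} \tag{10}$$

The analysis in [1] was motivated by the idea that a boundary should be imposed on ECT only when its variance is small enough. Corollary 2 makes this exact for uptake. Below the threshold, nothing is lost to first order by discarding the MRI.

### C. The Area as Side Information

**Theorem 2:** *Let $\theta_0$ be a phantom and $0<J\le\infty$. Replace the MRI by one Gaussian measurement $Z$ with mean $|\Omega|$ and variance $|\Gamma_0|/J$. Then the conclusion of Theorem 1 holds with the minimum in (6) restricted to those $A$ for which $M$ is constant. In particular:*

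1. *For a two-level phantom, $Z$ gives the same asymptotic tolerance as the full MRI of Theorem 1 with information $J$.*
2. *If $\sigma_E=n^{-\alpha}$ with $0<\alpha<1/3$, the exact area gives the same asymptotic tolerance as the exact boundary if and only if $f_0+g_0$ is constant on $\Gamma_0$.*

## IV. A Minimax Estimator and Least Favorable Objects

The constructions use a small parameter $\eta>0$. We write $o_*(1)$ for a quantity that tends to zero when $n\to\infty$, then $\epsilon\to0$, then $\eta\to0$. Constants $C$ may depend on $\eta$, on the class and on the phantom. They do not depend on $n,\epsilon,\gamma$ or $\theta$.

The Fourier transform is $\mathcal Fv(\xi)=\int v(x)e^{-ix\cdot\xi}dx$, and $\Lambda$ is the multiplier $|\xi|$. For a kernel $\Phi$ on the plane, $\Phi_h=h^{-2}\Phi(\cdot/h)$. We fix a smooth radial probability density $j$ supported in $D$.

### A. Edge Coordinates

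Every boundary point of an organ is touched by an inner disk and an outer disk of a fixed radius. Let $y(s)$, $\nu(s)$ and $\kappa(s)$ be the arclength parameterization, the outward normal and the curvature of $\Gamma$. Give the point $y(s)+r\nu(s)$ the coordinates $(s,t)$, where $t=r+\kappa(s)r^2/2$. These are $C^1$ coordinates in a tube of fixed width inside $\frac34D$, and $dx=ds\,dt$. Fix a smooth cutoff $0\le\chi(t)\le1$, supported in the tube and equal to 1 near $t=0$.

Suppose a second organ differs from $\Omega$ only within a small distance $r$ of $\Gamma$. The touching disks force the normals of the two boundaries to agree within $O(\sqrt r)$. The second boundary is therefore a graph $t=\delta(s)$ of height $O(r)$ and slope $O(\sqrt r)$.

A *layer* is

$$[A,P]=\chi(t)A(s)P(t/h),$$

where $P$ is a function or finite measure on $\mathbb R$ with finite absolute moments of all orders. We write $\mathrm{Dir}$ for the unit mass at zero, so that $[A,\mathrm{Dir}]$ is the measure $hA\,ds$ on $\Gamma$. We write $1_-$ for the indicator of $(-\infty,0)$.

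### B. The Estimator

Define two profiles on $\mathbb R$ by

$$\mathcal FE_0^*=1_{|\xi|\le1}-\xi^{-2}1_{|\xi|>1},\qquad \mathcal FE_1^*=-3\pi i\,\xi\,1_{|\xi|\le1}.$$

Direct integration gives

$$E_0^*(0)=0,\qquad (E_1^*)'(0)=1,\qquad \|E_0^*\|_2^2=\frac4{3\pi},\qquad \|E_1^*\|_2^2=3\pi .$$

Choose real profiles $E_0$ (even) and $E_1$ (odd) with smooth Fourier transforms, converging in $L^2$ to $E_0^*$ and $E_1^*$ as $\eta\to0$. We require $E_0(0)=0$, $E_1'(0)=1$, and

$$\mathcal FE_0=-\xi^{-2},\quad \mathcal FE_1=0\qquad\text{for }|\xi|\ge1-2\eta .$$

The profiles and their first derivatives decrease rapidly. Moreover $E_0''-\mathrm{Dir}$ and $E_1$ are Schwartz functions with spectrum in $|\xi|\le1-2\eta$. In particular,

$$E_0(u)=|u|/2+O(u^2),\qquad E_1(u)=u+O(u^2). \tag{11}$$

Let $k$ be a radial kernel such that $\mathcal Fk$ is smooth, lies in $[0,1]$, equals 1 for $|\xi|\le1-2\eta$, and vanishes for $|\xi|\ge1-\eta$. For a mask $\psi$ and ECT data of count level $n'$, define

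$$Q_\psi=\frac1{2\pi}R\Lambda G_{\sigma_E}^{-1}(k_h*\psi),\qquad S_E(\psi)=\int Q_\psi\Big(\frac{dY_E}{n'}-b\,d\ell\Big). \tag{12}$$

Here $G_{\sigma_E}^{-1}$ denotes deconvolution. Thus $S_E(\psi)$ is the integral of $\psi$ against a band-limited filtered backprojection.

The estimator has three steps.

1. Assign each count independently, with probability $1/\log n$, to a pilot sample. From it compute an organ $\hat\Omega$ and traces $\hat f,\hat g$ as in Lemma 3 of Appendix C. Use the edge coordinates of $\hat\Omega$.

2. Put $\hat A=(\hat\mu-M)/\hat\Delta$ and
$$\Psi=h\big([1,E_0]+[\hat A,E_1]\big),\qquad \psi=1_{\hat\Omega}+\partial_t\Psi . \tag{13}$$
By (11), $\psi$ is continuous. Compute $S_E(\psi)$ from the remaining counts.

3. Put $H=2\sqrt\pi\,\sigma_M\,G_{\sigma_M}*(M\,ds|_{\hat\Gamma})$ and
$$S_M=\int H\,\big(dY_M-(G_{\sigma_M}*1_{\hat\Omega})\,dx\big),\qquad \hat U=S_E(\psi)+S_M . \tag{14}$$

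If $J=0$, then $S_M=0$. If $J=\infty$, we use (14) with $\varsigma=0$ and $\sigma_M=h$. The phantom enters only through the weight $M$, so for $J=0$ the estimator does not depend on it.

The mask (13) is a smoothed indicator plus a ridge of height $\hat A$ along the boundary. The ridge lets the ECT data correct the boundary error.

**Proposition 1:** *Under the assumptions of Theorem 1, uniformly over $\Theta_\epsilon$ and with probability at least $1-e^{-z^2/2}$,*

$$|\hat U-U|\le(1+o_*(1))\,T_n .$$

*If $J=0$, the bound $C\big(h^{3/2}+z(\log n/n)^{1/2}\big)$ holds with the same probability uniformly over $\Theta$.*

The proof is in Appendix D.

### C. A Least Favorable Pair

We now use the edge coordinates of $\Omega_0$. Choose real even Schwartz functions $\tilde q$ and $q_1$ as follows.

- $\mathcal F\tilde q=1$ for $|\xi|\le1+2\eta$, and $\tilde q\to E_0^*$ in $L^2$ as $\eta\to0$.
- $\mathcal Fq_1=-1$ for $|\xi|\le1+2\eta$, $\mathcal Fq_1=0$ for $|\xi|\ge1+3\eta$, and $|\mathcal Fq_1|\le1$.

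Put $q_0(u)=\int_{-\infty}^u\tilde q-1_{u>0}$. The Fourier transforms of $q_0$ and of $q_1+\mathrm{Dir}$ both vanish for $|\xi|\le1+2\eta$. Using $|u|=\pi^{-1}\int(1-\cos u\xi)\,\xi^{-2}d\xi$, we find that as $\eta\to0$

$$\begin{aligned}
\int_{-\infty}^0q_0&=\frac1{2\pi}\int\frac{1-\mathcal F\tilde q}{\xi^2}\,d\xi\to\frac4{3\pi}, & \|\tilde q\|_2^2&\to\frac4{3\pi},\\
\int_{-\infty}^0q_1&=-\frac12, & \|q_1'\|_2^2&\to\frac1{3\pi}.
\end{aligned} \tag{15}$$

Fix $\zeta\in(0,1)$. By passing to subsequences we may assume that $N\to\infty$ or that $N$ is bounded. Put $a=\zeta B_0/X$ in the first case and $a=0$ in the second. Define

$$\delta=3\pi a h^{3/2}A/\Delta_0,\qquad q=ah^{1/2}\big([1,q_0]+3\pi[A,q_1]\big). \tag{16}$$

Let $\Omega_\pm$ be obtained from $\Omega_0$ by moving its boundary to $t=\pm\delta(s)$, and set

$$\lambda^\circ_\pm=f_01_{\Omega_\pm}+g_01_{D\setminus\Omega_\pm}\pm q(s,t\mp\delta(s)),\qquad w=\lambda_+^\circ-\lambda_-^\circ .$$

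To first order, the $q_1$ term hides the boundary displacement from the scanner. The remaining low frequency part of $w$ must also be removed. Let $\tilde k$ be defined like $k$, with $1+\eta$ and $1+2\eta$ in place of $1-2\eta$ and $1-\eta$.

A last term accounts for the counting noise. The function $m_0$ is continuous (Appendix B). Choose a smooth function $\rho$ on the space of lines, constant on the lines that miss $2D$, with $|\rho/m_0-1|\le\eta$. Let $\varphi$ be a smooth function on the plane equal to $\rho(\ell_s)$ on $\Gamma_0$. Put

$$h_1=n^{-(1-\eta)/3},\qquad F=j_{h_1}*(\varphi1_{\Omega_0}),\qquad \beta=\frac{\zeta z}{2\pi n\sqrt V}.$$

The least favorable objects are $\theta_\pm=(\Omega_\pm,\lambda_\pm)$, where

$$\lambda_\pm=\lambda_\pm^\circ\mp\tfrac12\,1_D\,(\tilde k_h*w)\pm\beta\,1_D\,\Lambda F . \tag{17}$$

**Proposition 2:** *Under the assumptions of Theorem 1, fix $\zeta<1$ and take $\eta$ small enough. Then for every $\epsilon>0$ and all large $n$:*

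1. *$\theta_\pm\in\Theta_\epsilon$.*
2. *$U(\theta_+)-U(\theta_-)\ge2\zeta(1-o_*(1))\,T_n$.*
3. *The error probabilities of any test between $\theta_+$ and $\theta_-$ sum to more than $2e^{-z^2/2}$.*

The proof is in Appendix E. An estimator whose tolerance is less than half the difference of the uptakes would give a test contradicting assertion 3. Letting $\eta\to0$ and $\zeta\to1$ gives $\liminf_n\mathcal T_n(\epsilon)/T_n\ge1$. Together with Proposition 1, this proves Theorem 1.

## V. Numerical Values

Consider a two-level cold spot with one third of the background density, corresponding to the 66.67% contrast used in [1]. Then $c=1/2$ and $\mathcal G=1+9\pi^2/4\approx23.2$. The threshold in (10) is $J\approx1.045J_*$.

The table gives the limiting tolerance for $\alpha<1/3$, in units of $T_n^\circ$. It also gives the value of the functional in (6) at $A=0$, which corresponds to trusting the MRI boundary completely. These numbers are evaluations of the asymptotic formula.

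| $J/J_*$ | 0 | 1/4 | 1 | 4 | 25 | 100 | $\infty$ |
|---|---|---|---|---|---|---|---|
| Minimax | 4.82 | 4.82 | 4.82 | 3.22 | 1.92 | 1.47 | 1 |
| $A=0$ | – | 10.42 | 5.71 | 3.36 | 1.94 | 1.47 | 1 |

## VI. Conclusion and Future Work

In the model of Section II, anatomical side information improves uptake estimation by a computable constant factor. The factor is one when counting noise limits the scanner. When blur limits the scanner, the exact boundary gains the factor $\mathcal G$ in mean square error. Near a two-level phantom, the area of the organ already gives all of this gain.

The sharp results are local and asymptotic, and convergence to the limit may be slow. The constants belong to the first order roughness measure (1). Attenuation is neglected, and the tracer edge is assumed to coincide with the anatomical edge. The pilot is chosen for ease of proof and is not a fast algorithm. We have not analyzed the smoothed weight algorithm of [1] itself. Its comparison with (6) remains open, as do the cases of three dimensions, higher order penalties, and a blur that stays fixed as $n$ grows.

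## Appendix

### A. Convolution Near a Curved Edge

Let $\omega_h(x)=(1+\mathrm{dist}(x,\Gamma)/h)^{-L}$, where $L\ge3$ is arbitrary and constants may depend on $L$. Then $\int\omega_h=O(h)$. Put $\|A\|_{\rm Lip}=\|A\|_\infty+\|A'\|_\infty$.

For a Schwartz function $\Phi$ on the plane, let $\Phi^s(u)=\int\Phi(u\nu(s)+vy'(s))\,dv$. Its Fourier transform is $\xi\mapsto\mathcal F\Phi(\xi\nu(s))$.

**Lemma 1:** *The following hold uniformly over organs, for any small scale $h$ and any Lipschitz $A$.*

(a) $\Phi_h*[A,P]=\chi(t)A(s)(\Phi^s*P)(t/h)+O(h\|A\|_{\rm Lip}\,\omega_h)$.

(b) *If $\int\Phi=1$, then* $\Phi_h*1_\Omega-1_\Omega=\chi(t)(\Phi^s*1_--1_-)(t/h)+O(h\,\omega_h)$.

(c) *If the mass of $[A,P]$ is moved or spread along the normals by at most $d\le h$, its convolution with $\Phi_h$ changes by $O(\|A\|_\infty\,\omega_h\,d/h)$.*

*Proof of Lemma 1*

First let $P$ be a unit mass at $u'$. Let $x$ and $x'$ have coordinates $(s,hu)$ and $(s+hv,hu')$. When $h|u|$, $h|u'|$ and $h|v|$ are below a small constant, Taylor's formula gives

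$$(x-x')/h=(u-u')\nu(s)-v\,y'(s)+O\big(h(u^2+u'^2+v^2)\big).$$

Both the left side and the leading term have length comparable to $|u-u'|+|v|$. Also $A(s+hv)=A(s)+O(h|v|\,\|A\|_{\rm Lip})$.

Integration over $v$ gives (a), with a constant that grows polynomially in $|u'|$. The other ranges of $u,u',v$, and points outside the tube, obey the same error bound because $\Phi$ decreases rapidly. Integrating against $P(du')$ proves (a).

Near $y(s)$, the organ differs from its tangent half-plane only where $|u'|\le Chv^2$, in Cartesian coordinates scaled by $h$. The integral of $|\Phi((u-u')\nu-vy')|$ over this set is $O(h(1+|u|)^{-L})$. Distant points are again negligible. This proves (b).

Part (c) follows from the mean value theorem and the rapid decrease of $\nabla\Phi$. □

### B. Tomographic Energy of an Edge

We use the standard identities

$$\int(Rv)^2d\ell=\frac1{2\pi}\int\frac{|\mathcal Fv|^2}{|\xi|}\,d\xi,\qquad \int\rho\,(Rv)^2d\ell=\iint v(x)v(x')\frac{\rho(\ell_{xx'})}{|x-x'|}\,dx\,dx', \tag{18}$$

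where $\ell_{xx'}$ is the line through $x$ and $x'$. The first says that $R^*R=2\pi\Lambda^{-1}$.

**Lemma 2:** *Let $\rho>0$ be smooth on the space of lines and constant on the lines that miss $2D$. Let $\varphi$ be smooth and $F=j_h*(\varphi1_\Omega)$. Uniformly over organs, as $h\to0$,*

$$\int\rho\,(R\Lambda F)^2d\ell=2\log\frac1h\int_\Gamma\varphi^2\rho(\ell_s)\,ds+O\Big(\sqrt{\log(1/h)}\Big), \tag{19}$$

$$\int_\Omega\Lambda F=\frac1\pi\log\frac1h\int_\Gamma\varphi\,ds+O(1). \tag{20}$$

*Proof of Lemma 2*

We have $R\Lambda F=\mathcal H\partial_pRF$, where $\mathcal H$ is the Hilbert transform in $p$. The commutator of $\sqrt\rho$ with $\mathcal H$ has the smooth kernel

$$\frac{\sqrt{\rho(p)}-\sqrt{\rho(p')}}{\pi(p-p')}.$$

The function $RF$ is bounded and supported in $|p|\le1$. Integration by parts therefore shows that the commutator applied to $\partial_pRF$ is $O((1+|p|)^{-1})$. Since $\mathcal H$ is an isometry,

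$$\|\sqrt\rho\,R\Lambda F\|_2=\|\sqrt\rho\,\partial_pRF\|_2+O(1).$$

Now $(\partial_pRF)^2=|R\nabla F|^2$, and $\nabla F=j_h*(1_\Omega\nabla\varphi-\varphi\nu\,ds)$. Apply the second identity in (18). The bounded part of $\nabla F$ contributes $O(1)$, because $\|\nabla F\|_1\le C$. What remains is

$$\iint\varphi(s)\varphi(s')\,\nu(s)\cdot\nu(s')\,\mathcal K(s,s')\,ds\,ds',$$

where $\mathcal K$ is the average of $\rho(\ell_{xx'})/|x-x'|$ over disks of radius $h$ about $y(s)$ and $y(s')$.

For $|s-s'|\le4h$ we have $\mathcal K=O(1/h)$. For $|s-s'|$ between $4h$ and a small constant,

$$\mathcal K=\frac{\rho(\ell_s)}{|s-s'|}+O\big(1+h|s-s'|^{-2}\big).$$

Elsewhere $\mathcal K=O(1)$. Integration gives $2\log(1/h)\int\varphi^2\rho(\ell_s)\,ds+O(1)$, which proves (19).

Finally, $\int_\Omega\Lambda F=-\int_\Gamma\nu\cdot\Lambda^{-1}\nabla F\,ds$, and $\Lambda^{-1}$ has kernel $1/(2\pi|x|)$. The same computation gives (20). □

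We also need the continuity of the count rate. Because $\Gamma_0$ has no straight edges, $m_0$ is continuous by dominated convergence.

The length of the part of a line within distance $\epsilon$ of $\Gamma_0$ tends to zero with $\epsilon$, uniformly over lines. Otherwise, by compactness and Fatou's lemma, some line would meet $\Gamma_0$ in positive length. The blur acts on $R\lambda$ as a convolution in $p$, and $\sigma_E\to0$. It follows that

$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\sup_{\theta\in\Theta_\epsilon}\|m_\theta/m_0-1\|_\infty=0 . \tag{21}$$

### C. Noise Bounds and the Pilot Estimate

Let $\psi$ be Lipschitz with compact support. By (18), $S_E(\psi)$ has mean $\int(k_h*\psi)\lambda$. Its variance is $\int Q_\psi^2m_\theta\,d\ell/n'$.

The multiplier of $G_{\sigma_E}^{-1}k_h*$ is $N^{|h\xi|^2/2}\mathcal Fk(h\xi)$. The square of its difference from 1 is at most $CN^{1-\eta}|h\xi|$. For $|h\xi|\le1-2\eta$ this follows from convexity of the exponential, and elsewhere it is immediate. By (18) and the Fourier slice theorem,

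$$\begin{gathered}
\|2\pi Q_\psi-R\Lambda\psi\|_2^2\le CN^{1-\eta}h\|\nabla\psi\|_2^2,\qquad \|R\Lambda\psi\|_2^2\le2\pi\|\psi\|_2\|\nabla\psi\|_2,\\
\|Q_\psi\|_\infty\le CN^{1/2}h^{-1}\|\nabla\psi\|_1 .
\end{gathered} \tag{22}$$

Bernstein's inequality for Poisson integrals [21] states that, for $S=S_E(\psi)$ and $x>0$,

$$P\Big(|S-\mathbb ES|>\sqrt{2x\operatorname{Var}S}+\frac{x\|Q_\psi\|_\infty}{3n'}\Big)\le2e^{-x}. \tag{23}$$

It follows from a bound on the moment generating function, and so remains true when an independent Gaussian variable is added to $S$.

**Lemma 3:** *From the pilot sample one can compute an organ $\hat\Omega$ and functions $\hat f:\hat\Gamma\to I_1$, $\hat g:\hat\Gamma\to I_0$, with Lipschitz constants $Ch^{-0.46}$, having the following property. Uniformly over $\Theta$, outside an event of probability $o(e^{-z^2/2})$, the organ $\Omega$ is obtained from $\hat\Omega$ by moving its boundary to a graph $t=\delta(s)$, and*

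$$\|\delta\|_\infty\le h^{1.28},\qquad \|\hat f-f\|_2+\|\hat g-g\|_2\le Ch^{0.23}. \tag{24}$$

*Here $f$ and $g$ are evaluated at $(s,\delta(s))$.*

*Proof of Lemma 3*

Let $\tau=h^{0.999}$. We use two families of masks, each placed in an arbitrary orthonormal frame with origin in $D$.

- *Round masks* are $j(x/r)$, with size $r\in[\tau,1]$.
- *Flat masks* are $j_1(x_1/r)\,P((x_2-\kappa x_1^2)/\tau)$, with size $r=\tau^{3/7}$ and $|\kappa|\le C$.

Here $j_1\ge0$ is a smooth bump on $[-1,1]$. The function $P$ is smooth and compactly supported, equals 1 on a sufficiently large fixed interval about zero, and has integral zero on each half-line.

For all these masks, the quantities $\|\psi\|_2\|\nabla\psi\|_2$, $h\|\nabla\psi\|_2^2$ and $\|\nabla\psi\|_1$ are at most $Cr$. All moments of $k$ of positive order vanish, so $\|k_h*\psi-\psi\|_\infty=O((h/\tau)^L)$ for every $L$.

Restrict the parameters of the masks to a grid of mesh $n^{-5}$. Apply (22) and (23) with $x=\log^3n$, using $N/n\le h^3$. Outside an event of probability $n^Ce^{-\log^3n}$, every grid mask satisfies

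$$\Big|S_E(\psi)-\int\psi\lambda\Big|\le\tau^{3/2}r^{1/2}.$$

Fix a countable subset of $\Theta$ whose densities are dense in $L^1$ among those of $\Theta$. Let $(\hat\Omega,\hat\lambda)$ be its first member that satisfies these inequalities with twice the bound, or its first member if there is none. On the good event, every mask, whether on the grid or not, satisfies

$$\Big|\int\psi(\lambda-\hat\lambda)\Big|\le4\tau^{3/2}r^{1/2}. \tag{25}$$

*Coarse location.* Suppose a point of $\Omega\triangle\hat\Omega$ is farther than $2r$ from $\Gamma$, where $r$ is small. By the touching disk property of $\hat\Omega$, some disk of radius $r$ lies in one organ and outside the other. The weighted averages of $\lambda$ and $\hat\lambda$ on this disk differ by at least $\operatorname{dist}(I_0,I_1)$. By (25) they differ by at most $4(\tau/r)^{3/2}$. Hence $r\le C\tau$, and each boundary is a graph of height $O(\tau)$ over the other.

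*Fine location.* Let $d$ be the largest distance from a point of $\Gamma$ to $\hat\Gamma$. Place the origin at such a point, with the $x_1$ axis tangent to $\Gamma$. Over a fixed interval the two curves are graphs of functions $\upsilon,\hat\upsilon$ with bounded $C^3$ norms, and the organs lie below them.

We have $|\upsilon-\hat\upsilon|\le Cd$ and $|\upsilon(0)-\hat\upsilon(0)|\ge d$. The interpolation inequality for derivatives gives $|\upsilon'-\hat\upsilon'|\le Cd^{2/3}$. Let $r=\tau^{3/7}$. Either $d\le Cr^3$, or $\upsilon-\hat\upsilon$ has constant sign and modulus at least $d/2$ on $|x_1|\le r$.

In the second case take the flat mask with $\kappa=\upsilon''(0)/2$. On each vertical segment in its support, $\lambda$ differs from the trace on the same side by at most $C\tau^{1/2}$ times the $L^2$ norm of $\partial_2\lambda$ on the segment. The properties of $P$, the bound (1) and the Cauchy–Schwarz inequality give

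$$\int\psi\lambda=\int j_1(x_1/r)\,\Delta\,(\upsilon-\kappa x_1^2)\,dx_1+O(\tau^{3/2}r^{1/2}).$$

The same formula holds for $\hat\lambda$, with its own jump and with $\hat\upsilon$. That jump has constant sign and is bounded away from zero. Since $|\upsilon-\kappa x_1^2|\le Cr^3$, (25) yields

$$rd\le C\big(r^4+\tau^{3/2}r^{1/2}\big).$$

In both cases $d\le C\tau^{9/7}=o(h^{1.28})$.

*Traces.* Let $r=h^{0.46}$. Define $\hat f(s)$ and $\hat g(s)$ as the values of $j_r*\hat\lambda$ at distance $2r$ inside and outside $\hat\Gamma$ along the normal. They have the stated ranges and Lipschitz constants. The averaging disks lie on the correct sides of $\Gamma$. By (25), replacing $\hat\lambda$ by $\lambda$ changes the averages by $O((\tau/r)^{3/2})=o(r^{1/2})$.

Cover $\Gamma$ by arcs of length $r$. By the trace and Poincaré inequalities, the squared $L^2$ distance on one arc between the averages of $\lambda$ and its trace is at most $Cr\int|\nabla\lambda|^2$. This integral extends over an adjoining region of diameter $Cr$. The regions have bounded overlap, so summation gives (24). □

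### D. Proof of Proposition 1

Condition on a pilot sample for which (24) holds, and write $d=h^{1.28}$. The remaining counts and the MRI are independent of the pilot. The function $\hat A$ is bounded and $\|\hat A\|_{\rm Lip}\le Ch^{-0.46}$. By (8), $M$ is bounded and $\|M\|_{\rm Lip}\le C\min M$.

*Band limitation.* Convolution with $k^s$ fixes both $1_-+E_0'$ and $E_1'$. Lemma 1(a) and (b) therefore give

$$\|k_h*\psi-\psi\|_1\le Ch^2\big(1+\|\hat A\|_{\rm Lip}\big)\le Ch^{1.54}.$$

Thus $\mathbb ES_E(\psi)=\int\psi\lambda+o(h^{3/2})$.

*Mean of the ECT statistic.* Integrate by parts along each normal, separately on the two sides of $t=\delta(s)$. This gives

$$\int\psi\lambda-U=-\iint\Psi\,\partial_t\lambda\,dt\,ds+\int\Big(\Psi(s,\delta)\Delta-\int_0^\delta\lambda\,dt\Big)ds ,$$

where $\partial_t\lambda$ is the derivative off $\Gamma$. By (11) and the Cauchy–Schwarz inequality,

$$\Psi(s,\delta)=\frac{|\delta|}2+\hat A\delta+O(d^2/h),$$

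$$\int_0^\delta\lambda\,dt=\mu\delta+\frac{\Delta|\delta|}2+O\big(d^{3/2}\|\partial_t\lambda(s,\cdot)\|_2\big).$$

The terms in $|\delta|$ cancel. Since $d^2/h=h^{1.56}$ and $d^{3/2}=h^{1.92}$,

$$\mathbb ES_E(\psi)-U=-\iint\Psi\,\partial_t\lambda+\int(\hat A\Delta-\mu)\,\delta\,ds+o(h^{3/2}). \tag{26}$$

*The MRI statistic.* Lemma 1(a) at scale $\sigma_M$, with $\Phi=2\sqrt\pi\,G_{\sqrt2}$, shows that near $\hat\Gamma$

$$G_{\sigma_M}*H=M(s)\,e^{-t^2/4\sigma_M^2}+O(\sigma_M\|M\|_{\rm Lip}).$$

The mean of $S_M$ is the integral of this function against $1_\Omega-1_{\hat\Omega}$. Its variance is $\varsigma^2\|H\|_2^2=J^{-1}\int_{\hat\Gamma}M\,(G_{\sigma_M}*H)\,ds$. Hence

$$\mathbb ES_M=\int M\delta\,ds+O\Big(d\sigma_M+\frac{d^3}{\sigma_M^2}\Big),\qquad \operatorname{Var}S_M=\frac{1+o(1)}J\int_{\hat\Gamma}M^2ds . \tag{27}$$

The remainder is $o(h^{3/2})$, because $1.28+1/4$ and $3.84-7/3$ both exceed $3/2$.

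*Total bias.* We have $\hat A\hat\Delta+M=\hat\mu$. The terms linear in $\delta$ in (26) and (27) therefore sum to

$$\int\big(\hat A(\Delta-\hat\Delta)-(\mu-\hat\mu)\big)\delta\,ds=O(h^{1.51}).$$

The function $\Psi$ is negligible outside the strip $|t|\le\sqrt h$. In the strip, $|\partial_t\lambda|\le(1+o(1))|\nabla\lambda|$. Hence

$$|\mathbb E\hat U-U|\le\|\Psi\|_2\Big(\int_{|t|\le\sqrt h}|\nabla\lambda|^2\Big)^{1/2}+o(h^{3/2}). \tag{28}$$

By parity,

$$\|\Psi\|_2^2\le h^3\int_{\hat\Gamma}\big(\|E_0\|_2^2+\hat A^2\|E_1\|_2^2\big)ds .$$

On $\Theta_\epsilon$, the curve $\hat\Gamma$ is a graph over $\Gamma_0$ of height and slope $o_*(1)$, and $\|\hat A-A\|_2=o_*(1)$. So $\|\Psi\|_2\le(1+o_*(1))h^{3/2}X$.

Let $O$ be open with compact closure in $D\setminus\Gamma_0$. Lower semicontinuity of the Dirichlet integral gives $\int_O|\nabla\lambda|^2\ge\int_O|\nabla\lambda_0|^2-o_*(1)$, uniformly on $\Theta_\epsilon$. The strip misses $O$ for small $\epsilon$ and large $n$. Exhausting $D\setminus\Gamma_0$ by such sets, we find that the integral in (28) is at most $B_0^2+o_*(1)$. The bias is therefore at most $(1+o_*(1))B_0h^{3/2}X$.

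*Fluctuation.* Let $F=j_h*1_{\hat\Omega}$. Then $|\psi-F|\le C\omega_h$ and $|\nabla\psi|+|\nabla F|\le C\omega_h/h$. By (22),

$$\|2\pi Q_\psi-R\Lambda F\|_2\le CN^{(1-\eta)/2},\qquad \|Q_\psi\|_\infty\le CN^{1/2}/h .$$

Apply (19) with $\varphi=1$ and with the weight $\rho$ of Section IV-C. Using (21), (27) and $\log(1/h)\le\frac13\log n$, we obtain

$$\sqrt{\operatorname{Var}\hat U}\le(1+o_*(1))\sqrt V+CN^{(1-\eta)/2}n^{-1/2}.$$

Now $h^{3/2}=O(T_n)$ and $z/\sqrt n=o(T_n)$. So by (5),

$$zN^{(1-\eta)/2}n^{-1/2}=(h^{3/2})^{1-\eta}(z/\sqrt n)^\eta=o(T_n),$$

$$z^2\|Q_\psi\|_\infty/n\le Cz\sqrt{h/n}=o(T_n).$$

Inequality (23) with $x=z^2/2+\log4$, together with the failure probability of the pilot, proves the first assertion.

For the second assertion take $M=0$, use (1) in (28), and bound $m_\theta$ by a constant. □

### E. Proof of Proposition 2

If $N$ is bounded, then $h^{3/2}=O(z/\sqrt n)$. Comparison with the choice $M=0$ in (6) shows that $T_n\sim z\sqrt{v_n}$ and $V\sim v_n$. In this case $\delta=q=w=0$, and only the terms containing $\beta$ occur below.

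If $N\to\infty$, then (7) and (16) give $\delta=\zeta zM/(J\sqrt V)$ for $0<J<\infty$. Hence

$$\int M\delta\,ds=\frac{\zeta z}{\sqrt V}(V-v_n),\qquad J\int\delta^2ds=\frac{\zeta^2z^2}V(V-v_n). \tag{29}$$

For $J=0$ we have $M=0$ and there is no MRI. For $J=\infty$ we have $\delta=0$, so the side information is the same for both objects. In these two cases all terms of (29) are read as zero.

*The hidden perturbation.* Put

$$w^\circ=2ah^{1/2}\big([1,q_0]+3\pi[A,q_1+\mathrm{Dir}]\big).$$

The part of $w^\circ$ carried by $\Gamma_0$ is $2\Delta_0\delta\,ds$. One obtains $w$ from $w^\circ$ by moving or spreading mass by $O(h^{3/2})$ along the normals, and then changing the density between the two boundaries by $O(h^{3/2})$. By Lemma 1(c),

$$\Phi_h*(w-w^\circ)=O(h\,\omega_h)$$

for every Schwartz function $\Phi$. If $\mathcal F\Phi$ is supported in $|\xi|\le1+2\eta$, the leading term in Lemma 1(a) vanishes for $w^\circ$. Therefore

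$$|\tilde k_h*w|\le Ch\,\omega_h,\qquad |\nabla\tilde k_h*w|\le C\omega_h,\qquad |G_h*w|\le Ch^{1/2}\omega_h . \tag{30}$$

*Assertion 1.* The sets $\Omega_\pm$ are images of $\Omega_0$ under diffeomorphisms that tend to the identity in $C^3$. They are therefore organs for large $n$.

We have $\beta\le Cz(n\log n)^{-1/2}$, $\|\Lambda F\|_\infty\le C/h_1$ and $\|\nabla\Lambda F\|_2\le Ch_1^{-3/2}$. Together with (30), this shows that the last two terms of (17) tend to zero both uniformly and in $H^1(D)$. Also $q\to0$ uniformly.

Off its jump, $q$ satisfies $\|\nabla q\|_1=O(h^{1/2})$, so the cross term with the gradients of $f_0$ and $g_0$ tends to zero. The tangential derivative of the shifted layer tends to zero in $L^2$. Since $\tilde q$ is even and $q_1'$ is odd,

$$\mathcal R(\theta_\pm)=\mathcal R(\theta_0)+a^2\int\big(\|\tilde q\|_2^2+9\pi^2A^2\|q_1'\|_2^2\big)ds+o(1).$$

By (15), this is at most $\mathcal R(\theta_0)+(1+o_*(1))\zeta^2B_0^2<B^2$. This proves assertion 1.

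*Assertion 2.* By (30), the term $\tilde k_h*w$ changes each uptake by $O(h^2)$. Replacing $\Omega_\pm$ by $\Omega_0$ in the integral of $\beta\Lambda F$ costs $o(h^{3/2})$. By (15) and (16), the $q_1$ term contributes $-\int\Delta_0\delta\,ds/2$. Thus

$$\frac{U(\theta_+)-U(\theta_-)}2=\int\Big(f_0-\frac{\Delta_0}2\Big)\delta\,ds+ah^{3/2}|\Gamma_0|\int_{-\infty}^0q_0+\beta\int_{\Omega_0}\Lambda F+o(h^{3/2}).$$

Here $(f_0-\Delta_0/2)\delta=\mu_0\delta=3\pi ah^{3/2}A^2+M\delta$. By (15), (20) and (29), the right side equals

$$ah^{3/2}X^2+\int M\delta\,ds+\frac{\zeta zv_n}{\sqrt V}+o_*(1)T_n=\zeta T_n+o_*(1)T_n .$$

*Assertion 3.* Write $m_\pm=m_{\theta_\pm}$, and define

$$\mathcal D^2=n\int\frac{(m_+-m_-)^2}{m_0}\,d\ell+\varsigma^{-2}\big\|G_{\sigma_M}*(1_{\Omega_+}-1_{\Omega_-})\big\|_2^2 .$$

The second term is omitted if $J\in\{0,\infty\}$. We split

$$\lambda_+-\lambda_-=(w-\tilde k_h*w)+1_{D^c}(\tilde k_h*w)-2\beta1_{D^c}\Lambda F+2\beta\Lambda F \tag{31}$$

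and bound the contribution of each part to the first term of $\mathcal D^2$.

The first part has spectrum in $|h\xi|\ge1+\eta$. There $N^{-|h\xi|^2}\le CN^{-1-\eta}e^{-|h\xi|^2}$ once $N\ge e$. By (18) and (30), its contribution is at most

$$Cnh\,N^{-1-\eta}\|G_h*w\|_2^2\le Cnh^3N^{-1-\eta}=Cz^2N^{-\eta}=o(z^2). \tag{32}$$

For the next two parts use $\|Rv\|_2\le C(\|v\|_1+\|v\|_\infty)$, which follows from (18). By (30), the second part is smaller in these norms than every power of $h$, hence than every power of $1/n$. Outside $D$ we have $\Lambda F=O(|x|^{-3})$, so the third part contributes $O(n\beta^2)=o(z^2)$.

For the last part, Jensen's inequality and the uniform continuity of $1/m_0$ allow us to remove the blur at the cost of a factor $1+o(1)$. Then (19), with weight $1/\rho$, bounds its contribution by

$$(1+o_*(1))\,4n\beta^2\cdot\frac23\log n\int m_0(\ell_s)\,ds=(1+o_*(1))\frac{4\zeta^2z^2v_n}V .$$

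The MRI term of $\mathcal D^2$ equals $J$ times the integral of

$$2\sqrt\pi\,\sigma_M\,G_{\sqrt2\sigma_M}*(1_{\Omega_+}-1_{\Omega_-})$$

against $1_{\Omega_+}-1_{\Omega_-}$. By Lemma 1(a) and (c) at scale $\sigma_M$, the displayed function equals

$$2\delta(s)+O\big(\|\delta\|_{\rm Lip}(\sigma_M+h^{3/2}/\sigma_M)\big)$$

between the two boundaries. By (8), $\|\delta\|_{\rm Lip}\le C\min\delta$. The MRI term is therefore $(4+o(1))J\int\delta^2ds$. With (29) and the triangle inequality in (31), we conclude that

$$\mathcal D^2\le(1+o_*(1))\,4\zeta^2z^2 . \tag{33}$$

Let $P_\pm$ be the laws of the data and $\mathcal L=\log(dP_+/dP_-)$. By (21), $m_\pm/m_0\to1$ uniformly. The Poisson and Gaussian formulas for the Hellinger affinity give

$$\mathcal A:=\int\sqrt{dP_+dP_-}=\exp\big(-(1+o(1))\mathcal D^2/8\big).$$

Consider the law $P_*=\sqrt{dP_+dP_-}/\mathcal A$. Under it the counts are Poisson with intensity $n\sqrt{m_+m_-}$, and the MRI has the average of its two means. Hence $\operatorname{Var}_*\mathcal L=O(\mathcal D^2)$ and

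$$\mathbb E_*\mathcal L=n\int\Big(\sqrt{m_+m_-}\,\log\frac{m_+}{m_-}-m_++m_-\Big)=O\Big(n\int|m_+-m_-|^3\Big)=o(\mathcal D^2).$$

By Jensen's inequality, the error probabilities of any test sum to at least

$$\int\min(dP_+,dP_-)=\mathcal A\,\mathbb E_*e^{-|\mathcal L|/2}\ge\exp\big(-(1+o(1))\mathcal D^2/8-C\mathcal D\big). \tag{34}$$

Since $\zeta<1$ and $z\to\infty$, (33) shows that this exceeds $2e^{-z^2/2}$ for small $\eta$ and large $n$. □

### F. Proofs of the Corollaries

*Proof of Corollary 1*

For $J=\infty$ we have $A=0$. For $J=0$ we have $|A|=1/(2c)$. Hence

$$T_n=T_n^\circ+z\sqrt{v_n}\quad(J=\infty),\qquad T_n=\sqrt{\mathcal G}\,T_n^\circ+z\sqrt{v_n}\quad(J=0).$$

Assertion 1 follows from the lower bound for $J=\infty$ and the second part of Proposition 1.

If $\sigma_E\le n^{-1/3}$, then $N\le e$, so $h^{3/2}=o(z\sqrt{v_n})$. This gives assertion 2.

If $\alpha<1/3$, then (5) forces $1\le\sigma_E^2/h^2\le\log n$ for large $n$. Taking logarithms in (5) gives $\sigma_E^2/h^2\sim(1-3\alpha)\log n$, whatever the choice of $z$. Thus $z\sqrt{v_n}=o(T_n^\circ)$, which proves assertion 3 for the tolerance.

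For the mean square error, take $z=\log n$ and truncate $\hat U$ to a bounded interval containing all possible uptakes. The exceptional event contributes $O(e^{-z^2/2})=o(h^3)$, which gives the upper bound.

For the lower bound, use (17) with $\beta=0$. Half the difference of the uptakes is still $(\zeta+o_*(1))T_n$. Since $N$ grows like a power of $n$, (32) gives $\mathcal D\to0$. The larger of the two mean square errors is at least

$$\tfrac14\big(U(\theta_+)-U(\theta_-)\big)^2\int\min(dP_+,dP_-),$$

and the last integral tends to 1 by (34). □

*Proof of Corollary 2*

By (8), $A=x\mu_0/\Delta_0$ for a constant $x\in[0,1]$. Dropping $v_n$ changes (6) by $o(T_n^\circ)$. With $u=x\sqrt{\mathcal G-1}$ and $r=\sqrt{J_*/J}$, we get

$$\frac{T_n}{T_n^\circ}=\min_{0\le u\le\sqrt{\mathcal G-1}}\Big\{\sqrt{1+u^2}+r\big(\sqrt{\mathcal G-1}-u\big)\Big\}+o(1).$$

If $r^2<(\mathcal G-1)/\mathcal G$, the minimum is attained at $u=r/\sqrt{1-r^2}$. Otherwise it is attained at the right endpoint. This gives (10). □

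### G. Proof of Theorem 2

Let $M$ be the minimizing constant and $A=(\mu_0-M)/\Delta_0$. In place of (7), stationarity gives

$$\frac{3\pi B_0h^{3/2}}X\int\frac A{\Delta_0}\,ds=\frac{zM|\Gamma_0|}{J\sqrt V}, \tag{35}$$

where the right side is zero if $J=\infty$. In particular $0\le M\le\max\mu_0$, so $A$ and its derivatives are bounded uniformly in $n$.

For the upper bound, replace $S_M$ by $M(Z-|\hat\Omega|)$. Its mean is exactly $\int M\delta\,ds$, and its variance is $M^2|\Gamma_0|/J$. These facts replace (27), and the rest of Appendix D is unchanged.

For the lower bound, use (16) and (17) with the present $A$. The case of bounded $N$ is unchanged. If $N\to\infty$, (35) gives

$$\int\delta\,ds=\frac{\zeta zM|\Gamma_0|}{J\sqrt V},$$

so the first identity in (29) still holds. The two areas differ by exactly $2\int\delta\,ds$. They are therefore equal if $J=\infty$. Otherwise the contribution of $Z$ to $\mathcal D^2$ is

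$$\frac{4J}{|\Gamma_0|}\Big(\int\delta\,ds\Big)^2=\frac{4\zeta^2z^2}V(V-v_n).$$

Thus (33) holds, and the rest of Appendix E is unchanged.

For a two-level phantom the unrestricted minimizer (8) already has constant $M$. This proves assertion 1. In assertion 2, the limiting squared ratio of the two tolerances is

$$1+\frac{9\pi^2}4\min_{M\in\mathbb R}\Big\langle\frac{(\mu_0-M)^2}{\Delta_0^2}\Big\rangle .$$

It equals 1 exactly when $\mu_0$ is constant on $\Gamma_0$. □

## References

[1] A. O. Hero, R. Piramuthu, J. A. Fessler, and S. R. Titus, "Minimax emission computed tomography using high resolution anatomical side information and B-spline models," *IEEE Transactions on Information Theory*, vol. 45, no. 3, pp. 920–938, 1999.

[2] E. J. Hoffman, S.-C. Huang, and M. E. Phelps, "Quantitation in positron emission computed tomography: 1. Effect of object size," *Journal of Computer Assisted Tomography*, vol. 3, pp. 299–308, 1979.

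[3] O. G. Rousset, Y. Ma, and A. C. Evans, "Correction for partial volume effects in PET: principle and validation," *Journal of Nuclear Medicine*, vol. 39, pp. 904–911, 1998.

[4] R. H. Huesman, "A new fast algorithm for the evaluation of regions of interest and statistical uncertainty in computed tomography," *Physics in Medicine and Biology*, vol. 29, pp. 543–552, 1984.

[5] F. Ben Bouallègue, J. F. Crouzet, A. Dubois, I. Buvat, and D. Mariano-Goulart, "Least squares dual characterization for ROI assessment in emission tomography," *Physics in Medicine and Biology*, vol. 58, pp. 4175–4194, 2013.

[6] J. A. Fessler, N. H. Clinthorne, and W. L. Rogers, "Regularized emission image reconstruction using imperfect side information," *IEEE Transactions on Nuclear Science*, vol. 39, pp. 1464–1471, 1992.

[7] G. Gindi, M. Lee, A. Rangarajan, and G. Zubal, "Bayesian reconstruction of functional images using anatomical information as priors," *IEEE Transactions on Medical Imaging*, vol. 12, pp. 670–680, 1993.

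[8] S. P. Müller, M. F. Kijewski, S. C. Moore, and B. L. Holman, "Maximum-likelihood estimation: a mathematical model for quantitation in nuclear medicine," *Journal of Nuclear Medicine*, vol. 31, pp. 1693–1701, 1990.

[9] P.-C. Chiao, W. L. Rogers, J. A. Fessler, N. H. Clinthorne, and A. O. Hero, "Model-based estimation with boundary side information or boundary regularization," *IEEE Transactions on Medical Imaging*, vol. 13, pp. 227–234, 1994.

[10] I. M. Johnstone and B. W. Silverman, "Speed of estimation in positron emission tomography and related inverse problems," *Annals of Statistics*, vol. 18, pp. 251–280, 1990.

[11] E. J. Candès and D. L. Donoho, "Recovering edges in ill-posed inverse problems: optimality of curvelet frames," *Annals of Statistics*, vol. 30, pp. 784–842, 2002.

[12] P. J. Bickel and Y. Ritov, "Estimating linear functionals of a PET image," *IEEE Transactions on Medical Imaging*, vol. 14, pp. 81–87, 1995.

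[13] A. Kuruc, "Estimation of smooth integral functionals in emission tomography," in *Proceedings of SPIE*, vol. 2570, 1995.

[14] Y. Ritov, "Estimating mass and shape of domains in PET imaging," *Journal of Nonparametric Statistics*, vol. 10, pp. 47–66, 1998.

[15] F. Goncharov, É. Barat, and T. Dautremer, "Nonparametric posterior learning for emission tomography with multimodal data," arXiv:2108.00866, 2021.

[16] L. Bungert and M. J. Ehrhardt, "Robust image reconstruction with misaligned structural information," arXiv:2004.00589, 2020.

[17] D. L. Donoho, "Statistical estimation and optimal recovery," *Annals of Statistics*, vol. 22, pp. 238–270, 1994.

[18] A. Korostelev, "A minimaxity criterion in nonparametric regression based on large-deviations probabilities," *Annals of Statistics*, vol. 24, pp. 1075–1083, 1996.

[19] A. P. Korostelev and A. B. Tsybakov, *Minimax Theory of Image Reconstruction*, Springer-Verlag, New York, 1993.

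[20] C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, "Lower bounds to error probability for coding on discrete memoryless channels. I," *Information and Control*, vol. 10, pp. 65–103, 1967.

[21] P. Reynaud-Bouret, "Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities," *Probability Theory and Related Fields*, vol. 126, pp. 103–153, 2003.
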